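# All Kernels That Resolve Three Dimensions Share One Divergence Threshold in Semi-gradient TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-gradient temporal difference (TD) learning can diverge on off-policy data. The classical counterexamples use features built for the purpose, which leaves open whether a well-designed network avoids the problem. We study this question for L2-regularized policy evaluation in the neural tangent kernel (NTK) regime, fixing the architecture first and choosing the data afterwards. Suppose that the kernel is continuous on some three-dimensional cube of inputs and gives distinct points of the cube non-proportional features. Consider all datasets whose next-state frequencies are at most $C$ times their state frequencies. We prove that TD with discount $\gamma$ converges on all of them, for every positive regularization factor, if and only if $\gamma^2C\le1$. Above this threshold, there are noiseless datasets on which TD without a target network needs regularization linear in the sample size. It also never improves on its initial prediction there, so no valid confidence bound around it can shrink to zero. When the distribution shift is unrestricted, fewer dimensions suffice for divergence at every discount: one without a target network, and two with a target network of any period. Neither number can be lowered. Our main tool shows that every kernel resolving $k+2$ dimensions can imitate any linear model with $k$ features and a bias.

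## 1 INTRODUCTION

Deep reinforcement learning (RL) usually trains a value network by semi-gradient TD on replayed data. This combines function approximation, bootstrapping and off-policy sampling, the "deadly triad" that can make training diverge [Sutton and Barto, 2018]. The same obstacle arises in exploration, because an upper confidence bound (UCB) around a value estimate can only become tight if the estimate improves with data.

Wu et al. [2026] extend NTK theory to L2-regularized semi-gradient TD and derive a UCB for the trained network. Their results need a regularization factor large enough to force convergence. They leave open whether this factor can be of the order of the noise variance, and point out that the answer depends on the architecture and the dataset. Behind this lies a broader question: is there an architecture for which off-policy TD is safe? The examples of Baird [1995] and Tsitsiklis and Van Roy [1996] do not answer it, because they choose the features along with the data.

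We give a negative answer in the NTK regime for continuous inputs, and identify the exact amount of distribution shift that can be tolerated. Say that a kernel *resolves $d$ dimensions* if, on some $d$-dimensional cube of inputs, it is continuous and no two features are proportional. The cube may be arbitrarily small, and the kernel may be arbitrarily rough. Our three main results hold for every discount $\gamma\in(0,1)$.

| Dimensions resolved | Result | Theorem |
|---|---|---|
| 1 | Without a target network, TD diverges on some dataset unless regularization is linear in the sample size. | 4.1 |
| 2 | The same holds with a target network of any period. One dimension is not enough for this. | 5.1, 5.2 |
| 3 | TD converges for all positive regularization factors and all datasets of shift at most $C$ exactly when $\gamma^2C\le1$. | 7.1 |

The condition $\gamma^2C\le1$ is sufficient for every feature map, by a classical argument. The third result therefore says that no kernel resolving three dimensions has a better worst-case tolerance to shift than the worst features do. For the smooth networks of Wu et al. [2026], this is already true with one input dimension. Above the threshold, no choice of regularization or stopping time gives a UCB around the TD estimate that shrinks to zero on all datasets (Theorem 7.2).

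Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4 and 5 treat TD without and with a target network. Section 6 embeds linear models into general kernels. Section 7 uses this embedding to derive the threshold and its consequences for UCB estimation. Section 8 discusses limitations.

## 2 RELATED WORK

This section places our results among existing counterexamples and stabilization methods, and credits the tools that we borrow.

Baird [1995] and Tsitsiklis and Van Roy [1996, 1997] construct features for which off-policy TD diverges. Kolter [2011] shows that its fixed point can be arbitrarily inaccurate. Manek and Kolter [2022] give examples in which no amount of regularization beats the zero function. Theorem 7.2 shows that this last failure occurs for every kernel in our class, at every shift above the classical sufficient condition.

The closest earlier work is that of Gordon [1995]. He proves that fitted value iteration converges with averaging approximators, and that it can fail if the approximator exaggerates differences between targets. Lemma 3.3(b) below is a version of the second observation. It does not determine which kernels exaggerate, by how much, or under how little shift. Schoknecht and Merke [2002] also study convergence on arbitrary transition data and give sufficient conditions.

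A large literature seeks stability through the network. Achiam et al. [2019] and Yue et al. [2023] relate divergence to the NTK. Proposed remedies include Fourier features [Yang et al., 2022], normalization with L2 regularization [Gallici et al., 2025], and target networks combined with regularization [Zhang et al., 2021] or over-parameterization [Che et al., 2024]. Ghosh and Bellemare [2020] construct stable features from the transition matrix. Settai et al. [2026] prove convergence in the mean-field regime when relaxation dominates the sensitivity of the target. These guarantees place conditions on the problem, the features or the regularization, and they are consistent with our lower bounds.

Our proof for target networks shows that kernel interpolation weights are unbounded over node sets in two dimensions. This is in the spirit of the theorem of Mairhuber [1956] on finite-dimensional spaces. For Sobolev kernels and evenly spread nodes, the weights can instead be bounded [Hangelbroek et al., 2010]. We use two classical tools: the smoothing effect of integration over planes [Falconer, 1980, Natterer, 1986], and a projection argument from dimension theory that goes back to Nöbeling.

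## 3 PRELIMINARIES

This section defines the model and collects elementary criteria for convergence and divergence.

### 3.1 NEURAL NETWORKS

In the NTK regime, a network is replaced by its linearization at initialization [Jacot et al., 2018]. Absorbing the initial function into the rewards, we write

$$f(x;\theta)=\phi(x)^T\theta,\qquad \Theta(x,x')=\phi(x)^T\phi(x'),$$

where $\phi$ maps the input space $\mathcal X$ into a separable real Hilbert space. Depth, activation, normalization and input encoding enter only through $\phi$.

**Definition 3.1.** The kernel *resolves $d$ dimensions* if there is a map $x:[0,1]^d\to\mathcal X$ such that $\phi\circ x$ is continuous and takes linearly independent values at any two distinct points. It *smoothly resolves $d$ dimensions* if there is a map $x$ from a neighborhood of $0\in\mathbb R^d$ to $\mathcal X$ such that $\phi\circ x$ is differentiable at $0$, with its value and its $d$ partial derivatives there linearly independent.

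Every continuous, strictly positive definite kernel on a $d$-dimensional manifold resolves $d$ dimensions. It matters that this notion does not require differentiability, because the infinite-width ReLU kernel is as rough as the Laplace kernel [Geifman et al., 2020].

**Lemma 3.1.** *Consider a fully connected network of finite or infinite width, with an output bias and an activation whose first two derivatives are bounded, as in Wu et al. [2026]. If $\phi$ is nonconstant on some line segment in $\mathcal X$, then the NTK smoothly resolves one dimension.*

*Proof.* See Appendix A.1. □

### 3.2 SEMI-GRADIENT TD

A dataset is a list of $M$ transitions $(x_j,x'_j)$ with rewards $r_j$. A *repetition* of a dataset consists of several copies of it, and $M$ then denotes the total size. A dataset has *shift at most $C$* if

$$\#\{j:x'_j=x\}\le C\,\#\{j:x_j=x\}\quad\text{for all }x.$$

For a discount $\gamma\in(0,1)$ and a regularization factor $\beta\ge0$, training starts at $\theta=0$ and follows

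$$\dot\theta=-\sum_{j=1}^M\phi(x_j)\big(\phi(x_j)^T\theta-r_j-\gamma\phi(x_j')^T\bar\theta\big)-\beta\theta. \tag{1}$$

*Plain TD*, which we assign the period $\tau=0$, uses $\bar\theta=\theta$. This is the flow studied by Wu et al. [2026]. A target network of period $\tau>0$ copies $\theta$ into $\bar\theta$ at times $0,\tau,2\tau,\dots$. For $\tau=\infty$, each regression is solved exactly before the next copy.

The parameters stay in the finite-dimensional space $\mathcal S=\operatorname{span}\{\phi(x_j)\}$. On this space, define

$$V=\sum_j\phi(x_j)\phi(x_j)^T,\quad V'=\sum_j\phi(x_j)\phi(x'_j)^T,\quad V_\beta=V+\beta I,\quad Z_\beta=V_\beta-\gamma V',$$

and let $b=\sum_jr_j\phi(x_j)$. All determinants and eigenvalues of these operators are taken on $\mathcal S$, where $V$ is positive definite. Plain TD reads $\dot\theta=b-Z_\beta\theta$. One target period performs the update

$$\theta\leftarrow\theta+G(b-Z_\beta\theta),\qquad G=V_\beta^{-1}(I-e^{-\tau V_\beta})\succ0. \tag{2}$$

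TD *converges* if $\theta$ has a limit for all rewards. It *diverges* if $\|\theta\|$ grows exponentially for all reward vectors outside a proper subspace. In that case the predictions on the training inputs grow exponentially too.

The following sufficient condition rests on the argument that Tsitsiklis and Van Roy [1997] use for $C=1$.

**Theorem 3.1.** *For every kernel and every $\tau\in[0,\infty]$, TD converges if $\beta>0$ and the shift is at most $\gamma^{-2}$. It also converges on every dataset if $\beta>\gamma M\sup_x\Theta(x,x)$.*

*Proof.* See Appendix A.2. □

**Lemma 3.2** (Divergence Criteria)**.**

*(a) If $Z_0$ has an eigenvalue with negative real part, then there is $\kappa>0$ such that plain TD diverges on every repetition for all $0\le\beta<\kappa M$.*

*(b) If $\det Z_\beta<0$, then TD diverges for every $\tau\in[0,\infty]$. If $\det Z_0<0$, then there is $\kappa>0$ such that this holds on every repetition for all $0\le\beta<\kappa M$.*

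*Proof.* See Appendix A.3. □

Both criteria are strict inequalities that depend continuously on the frequencies of the transitions. We may therefore construct datasets with positive real multiplicities, approximate these by rationals, and clear denominators.

### 3.3 GAUSSIAN PROCESS WEIGHTS

For nodes $X=(x_1,\dots,x_n)$, multiplicities $D=\operatorname{diag}(d_1,\dots,d_n)\succ0$ and a test input $z$, define

$$\ell(z;\lambda)=\big(\Theta(X,X)+\lambda D^{-1}\big)^{-1}\Theta(X,z). \tag{3}$$

For $\lambda>0$, these are the weights that a Gaussian process posterior mean gives to the observations. The formula is also defined for complex $\lambda\notin(-\infty,0]$. If the node features are linearly independent, it is defined at $\lambda=0$. We call $\ell(z;0)$ the *interpolation weights*. They are the coefficients of the orthogonal projection of $\phi(z)$ onto the span of the node features.

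**Lemma 3.3** (Weights and Instability)**.**

*(a) If $\gamma\,y^T\ell(z;\lambda)=1$ for some $y\in[0,1]^n$ and $\operatorname{Re}\lambda>0$, then for some dataset $Z_0$ has an eigenvalue with negative real part.*

*(b) If $\gamma\sum_j\max(\ell_j(z;0),0)>1$, then some dataset has $\det Z_0<0$.*

*(c) Suppose that no dataset has $\det Z_0<0$. If the node features are independent and satisfy $\frac12\le\phi(x_j)^T\theta_0\le2$ for some vector $\theta_0$, then for every $z$,*

$$\|\ell(z;0)\|_1\le 5/\gamma+2\|\theta_0\|\,\|\phi(z)\|.$$

*Proof.* See Appendix A.4. □

## 4 DIVERGENCE WITHOUT A TARGET NETWORK

In this section, we prove that plain TD can be stable on all datasets only if the features have countably many directions.

**Theorem 4.1.** *Suppose that the features are not contained in countably many lines through the origin, as is the case when the kernel resolves one dimension. For every $\gamma\in(0,1)$, there are a dataset and $\kappa>0$ such that plain TD diverges on every repetition for all $0\le\beta<\kappa M$.*

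Countably many directions can be safe. State aggregation with orthonormal features makes $Z_0$ strictly diagonally dominant with positive diagonal, so plain TD always converges.

The difficulty is that the weights $\ell(z;\lambda)$ may be well behaved for all real $\lambda\ge0$ (see Theorem 5.2). We therefore look for growing oscillations and work at $\lambda=\mathrm i$. If some dataset has $\det Z_0<0$, the theorem follows from Lemma 3.2. For the rest of this section, assume that none does.

Choose one nonzero feature on each line that contains one. This uncountable subset of a separable metric space contains a nonempty set without isolated points, namely its own condensation points. Intersect that set with a small open ball around one of its points, and call the result $F$. Then $F$ has no isolated points, and its elements are pairwise independent. By Lemma 3.3(c), all interpolation weights with nodes and test point in $F$ are bounded by a constant $\Lambda$. We identify these inputs with their features and fix $z\in F$.

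A *configuration* consists of nodes $p_1,\dots,p_k\in F$ with multiplicities $d_j>0$, and an *anchor* $q\in F$. Its weights $(\ell_1,\dots,\ell_k,m)\in\mathbb C^{k+1}$ solve

$$p_j^Te=\mathrm i\,\ell_j/d_j,\qquad q^Te=0,\qquad\text{where } e=z-\sum_j\ell_jp_j-mq. \tag{4}$$

This is Equation 3 at $\lambda=\mathrm i$, with infinite multiplicity on the anchor. The system is invertible. For a null vector, the imaginary part of the Hermitian form forces every $\ell_j$ to vanish, and then $m=0$.

**Lemma 4.1** (Splitting the Anchor)**.** *Let $\epsilon>0$ and $\omega=\epsilon/(\epsilon+\mathrm i)$. For every configuration, there is $\Delta\in\mathbb C$ with $|m/2\pm\Delta|\le\Lambda(1+\sum_j|\ell_j|)$ such that, for either sign, configurations with one more node have weights arbitrarily close to*

$$\big(\ell_1,\dots,\ell_k,\ \omega(m/2\pm\Delta),\ m-\omega(m/2\pm\Delta)\big).$$

*Proof.* See Appendix A.5. □

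*Proof of Theorem 4.1.* Fix an integer $N\ge1/\gamma$. Implied constants below depend only on $N$ and $\Lambda$, and $\epsilon$ is small.

Start with no nodes and the anchor $z$, so that $m_0=1$. Apply Lemma 4.1 a total of $n=\lceil4\pi(N+1)/\epsilon\rceil$ times, each time with $\ell_1$-error at most $\epsilon^3$. Let $m_k$ be the anchor weight and $L_k=1+\sum_j|\ell_j|$ after step $k$. Since $|\omega|\le\epsilon$,

$$L_{k+1}\le(1+\epsilon\Lambda)L_k+\epsilon^3.$$

Thus $L_k$, $m_k$ and $\Delta_k$ are $\mathcal O(1)$ for all $k\le n$, whichever signs are chosen.

The deviation $E_k=m_k-(1-\omega/2)^k$ satisfies

$$E_{k+1}=(1-\omega/2)E_k\mp\omega\Delta_k+\mathcal O(\epsilon^3).$$

We have $|1-\omega/2|\le1$. By the parallelogram law, one of the two signs gives $|E_{k+1}|^2\le|E_k|^2+\mathcal O(\epsilon^2)$, and we choose that sign. Because $\omega=-\mathrm i\epsilon+\mathcal O(\epsilon^2)$, it follows that

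$$m_k=e^{\mathrm ik\epsilon/2}+\mathcal O(\sqrt\epsilon).$$

Up to the approximation errors, each new node receives the weight that the anchor loses. In the final configuration, therefore,

$$\sum_{j<l\le k}\ell_l=e^{\mathrm ij\epsilon/2}-e^{\mathrm ik\epsilon/2}+\mathcal O(\sqrt\epsilon).$$

For $\alpha=\pm\pi/4$, let $y^\alpha$ be the indicator of the nodes $l$ for which $l\epsilon/2\in(\alpha+2\pi s,\ \alpha+\pi+2\pi s]$ for some $s\in\{1,\dots,N\}$. Then

$$\sum_ly_l^\alpha\ell_l=2Ne^{\mathrm i\alpha}+\mathcal O(\sqrt\epsilon).$$

For small $\epsilon$, the triangle formed by $0$ and these two numbers contains $1/\gamma$ in its interior. This remains true if the anchor is given a large finite multiplicity and $\lambda=\mathrm i$ is moved slightly to the right. A convex combination $y$ of $0$, $y^{\pi/4}$ and $y^{-\pi/4}$ then satisfies $\gamma y^T\ell(z;\lambda)=1$. Lemmas 3.3(a) and 3.2(a) finish the proof. □

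## 5 DIVERGENCE WITH A TARGET NETWORK

A slow target network can remove the oscillations of Section 4. In this section, we show that this can make a one-dimensional kernel safe, but never a two-dimensional one. Two lemmas prepare the proof. The first finds coordinates that the model can represent.

**Lemma 5.1** (Coordinates)**.** *Suppose that the kernel resolves $d$ dimensions, and let $0<\epsilon\le1$. There are finite linear combinations of features $\theta_0,\dots,\theta_d$, and a map $x$ from the unit ball of $\mathbb R^d$ to $\mathcal X$, such that $\phi\circ x$ is bounded and Borel and*

$$\rho(u):=\phi(x(u))^T\theta_0\in[1,1+\epsilon],\qquad \phi(x(u))^T\theta_l=\rho(u)\,u_l\quad(1\le l\le d).$$

*Proof.* See Appendix A.6. □

Set $\psi(u)=\phi(x(u))/\rho(u)$ on the ball and $\psi=0$ outside it. For $1\le k<d$ and $p\in\mathbb R^k$, the *slice at $p$* is the set of points of the ball whose first $k$ coordinates equal $p$. Let $a(p)$ be its $(d-k)$-dimensional volume, and define

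$$R(p)=\int_{\mathbb R^{d-k}}\psi(p,s)\,ds.$$

The second lemma is the classical fact that $R$ is smoother than $\psi$. A hat denotes the Fourier transform.

**Lemma 5.2** (Smoothing by Slices)**.** *After a rotation of the coordinates, which can be absorbed into $\theta_1,\dots,\theta_d$,*

$$\int_{\mathbb R^k}|\xi|^{d-k}\|\hat R(\xi)\|^2d\xi\le c_d\int\|\psi(u)\|^2du,$$

*where $c_d$ depends only on $d$.*

*Proof.* See Appendix A.7. □

**Theorem 5.1.** *Suppose that the kernel resolves two dimensions. For every $\gamma\in(0,1)$, there are a dataset and $\kappa>0$ such that TD diverges on every repetition for all $\tau\in[0,\infty]$ and all $0\le\beta<\kappa M$.*

*Proof.* By Lemma 3.2(b), it suffices to find a dataset with $\det Z_0<0$. Suppose that there is none. Apply Lemmas 5.1 and 5.2 with $d=2$, $k=1$ and $\epsilon=1$. By Plancherel's theorem,

$$\int_0^\infty\!\!\int_{\mathbb R}\frac{\|R(p+\delta)-R(p)\|^2}{\delta^2}\,dp\,d\delta=c\int|\xi|\,\|\hat R(\xi)\|^2d\xi<\infty.$$

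The function $R$ is bounded, and $1/a$ is Lipschitz on $[-\frac34,\frac34]$. The slice averages $\bar\psi=R/a$ therefore satisfy

$$\int_0^{1/4}\!\!\int_{-1/2}^{1/2}\frac{\|\bar\psi(p+\delta)-\bar\psi(p)\|^2}{\delta^2}\,dp\,d\delta<\infty. \tag{5}$$

We now bound the integrand from below. Fix $p$ and $\delta$ in this range and put $\theta=\theta_1-p\theta_0$. Choose finitely many points on each of the slices at $p$ and $p+\delta$. Let $Q$ be the orthogonal projection onto the span of their features, and select a basis $\phi(x_1),\dots,\phi(x_n)$ from among those features.

The vector $\theta$ is a combination of a fixed finite set of features, with coefficients bounded uniformly in $p$. Lemma 3.3(c) thus gives

$$Q\theta=\sum_j\alpha_j\phi(x_j),\qquad\sum_j|\alpha_j|\le\Lambda,$$

where $\Lambda$ does not depend on $p$, $\delta$ or the chosen points. On both slices $|\phi^T\theta|\le2\delta$, so

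$$\|Q\theta\|^2=\sum_j\alpha_j\phi(x_j)^T\theta\le2\Lambda\delta.$$

Let $e$ be the average of $\psi$ over the chosen points at $p+\delta$, minus its average over those at $p$. Then $Qe=e$ and $e^T\theta=\delta$. Hence $\delta\le\|e\|\,\|Q\theta\|$, which gives $\|e\|^2\ge\delta/(2\Lambda)$. By the law of large numbers, finite averages approximate the slice averages, so

$$\|\bar\psi(p+\delta)-\bar\psi(p)\|^2\ge\frac{\delta}{2\Lambda}.$$

The integral in Equation 5 is then infinite, a contradiction. □

The next result shows that two dimensions are needed. The Laplace kernel on the line resolves one dimension, and it is an averager in the sense of Gordon [1995].

**Theorem 5.2.** *Let $\Theta(x,x')=e^{-|x-x'|}$ on $\mathbb R$. For every dataset, $\gamma\in(0,1)$ and $\beta\ge0$, TD converges for $\tau=\infty$ and for all sufficiently large finite $\tau$.*

*Proof.* Sort the distinct states and next states, and let $L$ be the inverse of their Gram matrix. This matrix is tridiagonal. Consider a point whose kernel values with its two neighbors are $s,t\in[0,1)$, with $0$ for a missing neighbor. Its row is

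$$\Big(-\frac{s}{1-s^2},\ \ \frac1{1-s^2}+\frac1{1-t^2}-1,\ \ -\frac{t}{1-t^2}\Big),$$

and the row sum is $\frac1{1+s}+\frac1{1+t}-1\ge0$.

Let $D\succeq0$ be the diagonal matrix of training counts. For $\beta>0$, ridge regression maps the mean targets to the fitted values through $(D+\beta L)^{-1}D$. The matrix $D+\beta L$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $(D+\beta L)\mathbf 1\ge D\mathbf 1$, the regression matrix is substochastic.

The update for $\tau=\infty$ therefore has spectral radius at most $\gamma$. Continuity extends this to $\beta=0$, and gives spectral radius below one for large finite $\tau$. □

## 6 EMBEDDING LINEAR MODELS IN A KERNEL

The datasets above may have arbitrarily large shift. To control the shift, we show in this section that a general kernel can imitate a prescribed linear model. Averaging over two extra dimensions gains one full derivative. On nearby slices, the averaged features are then approximately affine, however rough the kernel is.

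Let $w_1,\dots,w_n\in\mathbb R^k$ be distinct, and let $\pi_1,\dots,\pi_n$ be positive probabilities. Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the *affine* vectors, those of the form $g_j=\alpha+\eta^Tw_j$. This is least squares regression with $k$ features and a bias.

Given disjoint nonempty finite sets $X_1,\dots,X_n\subset\mathcal X$, let $\mu$ spread the mass $\pi_j$ uniformly over $X_j$. Let $E:L^2(\pi)\to L^2(\mu)$ be the isometry that assigns the value $g_j$ to every point of $X_j$. Write $\Phi\theta=\phi(\cdot)^T\theta\in L^2(\mu)$. Kernel ridge regression under $\mu$ is the operator

$$S=\Phi(\Phi^*\Phi+\lambda I)^{-1}\Phi^*.$$

**Theorem 6.1.** *Suppose that the kernel resolves $k+2$ dimensions or smoothly resolves $k$ dimensions. For every choice of $(w_j,\pi_j)$ and every $0<\epsilon\le1$, there are sets $X_1,\dots,X_n$ and $\lambda>0$ such that*

$$\|SE-E\Pi\|\le5\epsilon.$$

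*Proof.* We find sets $X_j$ and numbers $A,\delta>0$ with two properties.

- **(A)** For every affine $g$, some $\theta$ satisfies $\|\Phi\theta-Eg\|\le\epsilon\|g\|$ and $\|\theta\|\le A\|g\|/\delta$.
- **(B)** For every $g$ with $\Pi g=0$, some $h$ satisfies $\|h-Eg\|\le2\epsilon\|g\|$ and $\|\Phi^*h\|\le\epsilon^2\delta\|g\|/A$.

These properties suffice. The singular value decomposition of $\Phi$ gives

$$0\preceq S\preceq I,\qquad\|(I-S)\Phi\theta\|\le\sqrt\lambda\,\|\theta\|,\qquad\|Sh\|\le\|\Phi^*h\|/\sqrt\lambda.$$

Take $\lambda=(\epsilon\delta/A)^2$. Then $\|(I-S)Eg\|\le2\epsilon\|g\|$ for affine $g$, and $\|SEg\|\le3\epsilon\|g\|$ when $\Pi g=0$. Adding these bounds proves the claim. We will use that $\Pi g=0$ means

$$\sum_j\pi_jg_j=0,\qquad\sum_j\pi_jg_jw_j=0. \tag{6}$$

*The smooth case.* Let $X_j=\{x(\delta w_j)\}$. The features are $\phi_0+\delta Jw_j+o(\delta)$, where $\phi_0$ and the columns of $J$ are independent. For $g_j=\alpha+\eta^Tw_j$, take the least-norm $\theta$ with $\phi_0^T\theta=\alpha$ and $J^T\theta=\eta/\delta$. This gives (A) for small $\delta$, with $A$ independent of $\delta$. For (B), take $h=Eg$. Equation 6 gives $\|\Phi^*h\|=o(\delta)\|g\|$.

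*The general case.* Apply Lemmas 5.1 and 5.2 with $d=k+2$, so that $\int|\xi|^2\|\hat R\|^2<\infty$. For $g$ with $\Pi g=0$, put $\chi(\xi)=\sum_j\pi_jg_je^{\mathrm i\xi^Tw_j}$. Equation 6 implies $|\chi(\xi)|\le c\min(1,|\xi|^2)$. Thus $\delta^{-2}|\chi(\delta\xi)|^2$ is at most $c^2|\xi|^2$ and tends to zero with $\delta$. By Plancherel's theorem and dominated convergence,

$$\delta^{-2}\int\Big\|\sum_j\pi_jg_jR(p+\delta w_j)\Big\|^2dp=c'\int\delta^{-2}|\chi(\delta\xi)|^2\|\hat R(\xi)\|^2d\xi\longrightarrow0. \tag{7}$$

Apply this to a basis of such $g$, and pass to a sequence $\delta\to0$ along which the convergence holds for almost every $p$. We can then fix $p$ with $|p|\le\frac12$ such that

$$\Big\|\sum_j\pi_jg_jR(p+\delta w_j)\Big\|=o(\delta)\|g\|\quad\text{whenever }\Pi g=0. \tag{8}$$

Let $X_j$ be the image under $x$ of $N$ independent uniform samples from the slice at $p+\delta w_j$. The map $x$ is injective, since $\phi(x(u))$ determines $u$. All sampled points are therefore almost surely distinct.

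For $g_j=\alpha+\eta^Tw_j$, take

$$\theta=\alpha\theta_0+\delta^{-1}\sum_{l=1}^k\eta_l(\theta_l-p_l\theta_0).$$

Its prediction on $X_j$ is $\rho(u)g_j$. This gives (A) for $\delta\le1$, with $A$ equal to $\max_l\|\theta_l\|$ times a constant that depends only on $(w_j,\pi_j)$.

For $g$ with $\Pi g=0$, define on $X_j$

$$h(x(u))=g_j\,\frac{a(p+\delta w_j)}{a(p)\rho(u)}.$$

Since $a$ is continuous and positive at $p$, we have $|h-g_j|\le2\epsilon|g_j|$ for small $\delta$. As $N\to\infty$, the law of large numbers gives

$$\Phi^*h\longrightarrow\frac1{a(p)}\sum_j\pi_jg_jR(p+\delta w_j).$$

By Equation 8, property (B) holds if we first take $\delta$ small and then $N$ large. □

## 7 THE THRESHOLD AND ITS CONSEQUENCES FOR UCB ESTIMATION

We now embed a linear counterexample whose shift is just above $\gamma^{-2}$. It is a chain of copies of the expanding transition of Tsitsiklis and Van Roy [1996].

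**Theorem 7.1.** *Suppose that the kernel resolves three dimensions or smoothly resolves one. Let $\gamma\in(0,1)$, $C\ge1$ and $\tau\in[0,\infty]$. Then TD converges for every $\beta>0$ on every dataset of shift at most $C$ if and only if*

$$\gamma^2C\le1.$$

*Proof.* Theorem 3.1 gives sufficiency. For necessity, let $\gamma^2C>1$ and choose a rational $\nu$ with $1/\gamma<\nu\le\sqrt C$.

Consider the states $w\in\{\pm1,\pm\nu,\dots,\pm\nu^K\}$ with probabilities $\pi(w)\propto w^{-2}$. Let $P$ be the transition matrix that sends $w$ to $\nu w$, except that $\pm\nu^K$ returns to $\pm1$. Then $\pi P\le\nu^2\pi\le C\pi$ entrywise. On affine vectors, $\Pi P$ has the eigenvalues $1$ and

$$q=\frac{\langle w,Pw\rangle_\pi}{\langle w,w\rangle_\pi}=\frac{K\nu+\nu^{-K}}{K+1}.$$

Choose $K$ so large that $\gamma q>1$. Then

$$\det(I-\gamma P\Pi)=(1-\gamma)(1-\gamma q)<0.$$

Apply Theorem 6.1 with $k=1$, taking $\epsilon$ so small that $\det(I-\gamma PE^*SE)<0$ as well. Form a dataset in which each pair $(x,x')\in X_j\times X_l$ has the rational frequency $\pi_jP_{jl}/(|X_j||X_l|)$. Its shift is at most $C$, and

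$$V=M\Phi^*\Phi,\qquad V'=M\Phi^*EPE^*\Phi.$$

By Sylvester's determinant identity,

$$\det Z_{\lambda M}=\det V_{\lambda M}\cdot\det(I-\gamma PE^*SE)<0. \tag{9}$$

Lemma 3.2(b) shows that TD diverges at $\beta=\lambda M$ for every $\tau$. □

This amount of shift arises from very mild exploration. Let $\mu$ and $\mu'$ be the state and next-state distributions of the dataset, and add a second action that jumps to the distribution $(C\mu-\mu')/(C-1)$. A behavior policy that takes the evaluated action with probability $1/C$ has stationary distribution $\mu$. Its expected importance-weighted TD update is the one analyzed above. Any probability of deviating greater than $1-\gamma^2$ is thus enough, for example $2\%$ at $\gamma=0.99$.

Regularization linear in $M$ restores convergence, but the next theorem shows that it does not restore learning.

**Theorem 7.2.** *Under the kernel assumption of Theorem 7.1, let $\gamma^2C>1$. There are $\kappa>0$, a dataset of shift at most $C$, and a function $v=\phi(\cdot)^T\theta^*$ that is not identically zero on the training inputs, with the following properties. On every repetition with the noiseless rewards $r_j=v(x_j)-\gamma v(x'_j)$, plain TD is unbounded for all $\beta\le\kappa M$. Moreover,*

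$$|v(x)-f(x;\theta_t)|\ge|v(x)|\qquad\text{for all }x\in\mathcal X,\ \beta\ge0,\ t\ge0.$$

*Proof.* Use the dataset of Theorem 7.1. Its determinant $\det Z_\beta$ is negative at $\beta=\lambda M$ and positive for large $\beta$. Hence $Z_0\theta^*=-\kappa M\theta^*$ for some $\kappa>\lambda$ and some nonzero $\theta^*\in\mathcal S$. This identity is preserved under repetition.

The chosen rewards give $b=Z_0\theta^*=-\kappa M\theta^*$. The flow is therefore $\theta_t=-s_t\theta^*$, where

$$s_t=\kappa M\int_0^te^{(\kappa M-\beta)t'}dt'\ge0.$$

The error is $v-f(\cdot;\theta_t)=(1+s_t)v$, and $s_t\to\infty$ if $\beta\le\kappa M$. □

Here $v$ is the true value function of a finite Markov reward process, and the data determine it exactly on all states of that process. Nevertheless, every valid confidence interval centered at the TD prediction has radius at least $|v(x)|$, however many copies of the data are supplied.

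Together with Lemma 3.1 and Theorem 3.1, this gives a worst-case answer to the question of Wu et al. [2026]. Up to shift $\gamma^{-2}$, every positive regularization factor gives convergence, including one equal to the noise variance. At any larger shift, their networks need a factor linear in $M$, unless their features are constant on every segment of inputs.

The constant $\kappa$ depends on the kernel. In five dimensions, we can show that an architecture makes it small only by making affine functions expensive to represent.

**Theorem 7.3.** *Let $\phi$ be Borel on the unit ball of $\mathbb R^5$, with $\Theta(x,x)\le1$. Suppose that the constant $1$ and the five coordinate functions are represented by parameters of norm at most $B$. If $\gamma^2C>1$, then the conclusion of Theorem 7.2 holds with $\kappa\ge cB^{-4}$, where $c>0$ depends only on $\gamma$ and $C$.*

*Proof.* Note that $B\ge1$. Use the chain and the value of $\epsilon$ from Theorem 7.1, which depend only on $\gamma$ and $C$. Repeat the general case of Theorem 6.1 with $x(u)=u$, $\rho=1$, $d=5$ and $k=1$. We can take $A$ to be a constant multiple of $B$.

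Lemma 5.2 now bounds $\int|\xi|^4\|\hat R\|^2$ by an absolute constant. The left side of Equation 7, summed over an orthonormal basis of the vectors $g$ with $\Pi g=0$, is thus $\mathcal O(\delta^2)$. For each $\delta$, some $|p|\le\frac12$ therefore satisfies Equation 8 with $\mathcal O(\delta^2)$ in place of $o(\delta)$.

Properties (A) and (B) hold for $\delta=c'/B$ with $c'$ small enough. Finally, $\kappa>\lambda=(\epsilon\delta/A)^2\ge cB^{-4}$. □

A local form of these results applies to networks of any width, without linearization.

**Corollary 7.1.** *Let $f(x;\vartheta)$ have a locally Lipschitz gradient in the finite-dimensional parameter $\vartheta$. Suppose that the features $\nabla_\vartheta f(\cdot;\vartheta_0)$ satisfy the assumption of Theorem 7.1, and let $\gamma^2C>1$. There are $\kappa>0$ and a noiseless dataset of shift at most $C$ with true value function $f(\cdot;\vartheta_0)$ such that, on every repetition, $\vartheta_0$ is an unstable equilibrium of plain TD regularized toward $\vartheta_0$ for all $\beta<\kappa M$.*

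*Proof.* Take the transitions of Theorem 7.2 and set $r_j=f(x_j;\vartheta_0)-\gamma f(x_j';\vartheta_0)$. All TD errors vanish at $\vartheta_0$. The training field thus vanishes and is differentiable there, and its Jacobian restricts to $-Z_\beta$ on $\mathcal S$. This has the positive eigenvalue $\kappa M-\beta$, so the equilibrium is unstable by linearization. □

## 8 CONCLUSION

We have shown that, in the NTK regime, the choice of architecture cannot make off-policy semi-gradient TD safe once the kernel resolves two dimensions. From three dimensions onward, or from one for smooth features, all kernels tolerate exactly the same worst-case shift, $\gamma^{-2}$. Beyond it, plain TD can move away from the true value function at every regularization level. A confidence bound around its estimate can then shrink to zero only under further assumptions on the data.

These results have several limitations. The datasets are chosen for the given kernel and concentrate on nearby points or slices, so we do not establish how often divergence occurs in practice. We treat policy evaluation, and for nonlinear networks we prove only local instability. With a target network and bounded shift, we exhibit divergence at a regularization factor proportional to $M$. Divergence at all small factors, in Theorem 5.1, uses next states outside the training inputs. Methods that change the update, such as clipping, reweighting and gradient TD, are not covered.

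One case of the threshold theorem remains open. Theorem 5.2 shows that resolving one dimension is not enough for it, while three dimensions are. We do not know whether a rough kernel that resolves only two dimensions can tolerate more shift than $\gamma^{-2}$.

## References

J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. *arXiv:1903.08894*, 2019.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *International Conference on Machine Learning*, 1995.

F. Che et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. In *International Conference on Machine Learning*, 2024.

K. J. Falconer. Continuity properties of k-plane integrals and Besicovitch sets. *Mathematical Proceedings of the Cambridge Philosophical Society*, 87, 1980.

M. Gallici et al. Simplifying deep temporal difference learning. In *International Conference on Learning Representations*, 2025.

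A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. In *Advances in Neural Information Processing Systems*, 2020.

D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. In *International Conference on Machine Learning*, 2020.

G. J. Gordon. Stable function approximation in dynamic programming. In *International Conference on Machine Learning*, 1995.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems*, 2018.

J. Z. Kolter. The fixed points of off-policy TD. In *Advances in Neural Information Processing Systems*, 2011.

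J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society*, 7, 1956.

G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. In *Advances in Neural Information Processing Systems*, 2022.

F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

R. Schoknecht and A. Merke. Convergent combinations of reinforcement learning with linear function approximation. In *Advances in Neural Information Processing Systems*, 2002.

H. Settai, T. Kozuno, and S. Ito. On the convergence of semi-gradient TD: A mean field perspective. *arXiv:2610.20014*, 2026.

R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2018.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

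J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

Y. Wu, P. R. van der Vaart, M. A. Zanger, and M. T. J. Spaan. An NTK theory approach to UCB estimation in semi-gradient TD learning. In *Conference on Uncertainty in Artificial Intelligence*, 2026.

G. Yang, A. Ajay, and P. Agrawal. Overcoming the spectral bias of neural value approximation. In *International Conference on Learning Representations*, 2022.

Y. Yue, R. Lu, B. Kang, S. Song, and G. Huang. Understanding, predicting and better resolving Q-value divergence in offline-RL. In *Advances in Neural Information Processing Systems*, 2023.

S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. In *International Conference on Machine Learning*, 2021.

## A PROOFS OF AUXILIARY RESULTS

### A.1 PROOF OF LEMMA 3.1

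We first check that $\phi$ is Lipschitz on the segment. At finite width, this follows from the chain rule. At infinite width, the NTK satisfies $\Theta_{l+1}=\Sigma_{l+1}+\Theta_l\dot\Sigma_{l+1}$ [Jacot et al., 2018], and $\Theta_1=\Sigma_1$ has affine features. If $g$ is a Gaussian process with covariance $\Sigma_l$ and $\sigma$ is the activation, then $\Sigma_{l+1}$ and $\dot\Sigma_{l+1}$ have the $L^2$-valued features $(\sigma(g(x)),1)$ and $\sigma'(g(x))$. These are Lipschitz by induction. Direct sums and tensor products of bounded Lipschitz maps are Lipschitz.

A Lipschitz curve in a Hilbert space is the integral of its derivative. Since $\phi$ is nonconstant, it has a nonzero derivative $\phi'$ at some interior point of the segment. The output bias provides a vector $\theta_0$ with $\phi^T\theta_0\equiv1$. Then $\phi'^T\theta_0=0$, so $\phi$ and $\phi'$ are independent.

### A.2 PROOF OF THEOREM 3.1

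Let $T=\gamma V_\beta^{-1/2}V'V_\beta^{-1/2}$. If the shift is at most $C$, the Cauchy–Schwarz inequality gives

$$|\theta^TV'\theta'|\le\sqrt C\,(\theta^TV\theta)^{1/2}(\theta'^TV\theta')^{1/2}.$$

Hence $\|T\|<1$ when $\gamma^2C\le1$ and $\beta>0$. The same holds when $\beta>\gamma M\sup_x\Theta(x,x)$, because $\|V'\|\le M\sup_x\Theta(x,x)$.

For $\tau=0$, the matrix $Z_\beta=V_\beta^{1/2}(I-T)V_\beta^{1/2}$ has a positive definite symmetric part, so the flow converges.

For $\tau>0$, the linear part of Equation 2 is similar to $N+(I-N)T$, where $N=e^{-\tau V_\beta}$ is symmetric with eigenvalues in $[0,1)$. An eigenvector $u$ with eigenvalue $\zeta$, $|\zeta|\ge1$, would satisfy

$$\|Tu\|=\|(I-N)^{-1}(\zeta I-N)u\|\ge\|u\|,$$

which contradicts $\|T\|<1$.

### A.3 PROOF OF LEMMA 3.2

Repetition leaves $Z_0/M$ unchanged. For (a), let an eigenvalue of $Z_0/M$ have real part $-\kappa$. For $\beta<\kappa M$, the matrix $Z_\beta$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta<0$. A left eigenvector $u$ satisfies

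$$u^T\theta_t=u^Tb\,(1-e^{-\zeta t})/\zeta.$$

As the rewards vary, $b$ ranges over all of $\mathcal S$. Thus $u^Tb\ne0$ outside a proper subspace of rewards.

For (b), a real matrix with negative determinant has a negative real eigenvalue. This settles $\tau=0$. For $\tau>0$, we have $\det(GZ_\beta)<0$, so $I-GZ_\beta$ has a real eigenvalue greater than one. The same left eigenvector argument applies. The last claim follows from continuity of $\det(Z_0/M+sI)$ in $s$.

### A.4 PROOF OF LEMMA 3.3

Include the transition $(x_j,z)$ with multiplicity $y_jd_j$, and the self-loop $(x_j,x_j)$ with multiplicity $(1-y_j)d_j/(1-\gamma)$. With $\tilde V=\sum_jd_j\phi(x_j)\phi(x_j)^T$, this gives

$$Z_0=\tilde V-\gamma\Big(\sum_jy_jd_j\phi(x_j)\Big)\phi(z)^T.$$

The matrix determinant lemma and the push-through identity yield

$$\det(Z_0+\lambda I)=\det(\tilde V+\lambda I)\big(1-\gamma\,y^T\ell(z;\lambda)\big).$$

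In case (a), $-\lambda$ is therefore an eigenvalue of $Z_0$. For (b), set $\lambda=0$ and let $y$ indicate the positive weights.

For (c), let $\ell_+$ and $\ell_-$ be the total positive and negative mass of $\ell(z;0)$. Part (b) gives $\ell_+\le1/\gamma$. Since $\sum_j\ell_j\phi(x_j)$ is a projection of $\phi(z)$,

$$-\|\theta_0\|\,\|\phi(z)\|\le\sum_j\ell_j\phi(x_j)^T\theta_0\le2\ell_+-\tfrac12\ell_-.$$

Thus $\ell_-\le4/\gamma+2\|\theta_0\|\,\|\phi(z)\|$, and the claim follows.

### A.5 PROOF OF LEMMA 4.1

Choose $q_n\in F\setminus\{q\}$ with $q_n\to q$. Let $(p,q')$ be either $(q,q_n)$ or $(q_n,q)$, and let $p^\perp\ne0$ be the component of $p$ orthogonal to $q'$. Make $q'$ the new anchor, and add the node $p$ with multiplicity $\epsilon/\|p^\perp\|^2$. Denote their weights by $m'$ and $\ell_{k+1}$.

For $w\in F$, the number $\alpha(w)=w^Tp^\perp/\|p^\perp\|^2$ is the interpolation weight of $p$ for the nodes $(p,q')$ and the test point $w$. Hence $|\alpha(w)|\le\Lambda$. Pass to a subsequence along which $\alpha(z),\alpha(p_1),\dots,\alpha(p_k)$ converge for both orders of the pair.

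Because the residual is orthogonal to $q'$, we may replace $p^Te$ by $(p^\perp)^Te$ in the equation of the new node. Dividing by $\|p^\perp\|^2$ and rearranging gives

$$\ell_{k+1}=\omega\Big(\alpha(z)-\sum_{j\le k}\ell_j\alpha(p_j)\Big).$$

The other equations converge to Equation 4, with $\ell_{k+1}+m'$ in place of $m$. The limiting system is invertible, so the solutions converge. In the limit, the old weights are unchanged, $\ell_{k+1}=\omega A_\pm$ and $m'=m-\omega A_\pm$. Here $A_+$ and $A_-$ are the limits of the bracket above for the two orders, and $|A_\pm|\le\Lambda(1+\sum_j|\ell_j|)$.

Let $\alpha_+(w)$ and $\alpha_-(w)$ be the weights for the two orders. The projection of $w$ onto the span of the pair is $\alpha_+(w)q+\alpha_-(w)q_n$. Taking the inner product with $q$ shows that $\alpha_+(w)+\alpha_-(w)\to q^Tw/\|q\|^2$. By the anchor equation of the old configuration,

$$A_++A_-=\frac{q^T(z-\sum_j\ell_jp_j)}{\|q\|^2}=m.$$

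Set $\Delta=(A_+-A_-)/2$.

### A.6 PROOF OF LEMMA 5.1

We use two facts about topological dimension [Hurewicz and Wallman, 1941, Chapters II–IV]. A $d$-cube has dimension $d$. Every set of sequences in $\mathbb R^{\mathbb N}$, each having at most $d-1$ rational coordinates, has dimension at most $d-1$.

Identify points of the cube with their inputs. By continuity, there are a multiple $\theta_0$ of a feature and a closed subcube $U$ on which $\phi^T\theta_0\in[1,1+\epsilon]$. The map $\psi=\phi/(\phi^T\theta_0)$ is continuous and injective on $U$. Let $e_1,e_2,\dots$ be dense in $\phi(U)$. Then $\Psi=(\psi^Te_1,\psi^Te_2,\dots)$ is continuous and injective, so $\Psi(U)$ is homeomorphic to a $d$-cube.

Suppose that every projection of $\Psi(U)$ onto $d$ coordinates has empty interior. These projections are compact, hence nowhere dense. There are countably many ways to choose $d$ coordinates and rational values for them. By the Baire category theorem, some translate of $\Psi(U)$ therefore contains no point with $d$ rational coordinates. This contradicts the two facts above.

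After relabeling, the image of $(\psi^Te_1,\dots,\psi^Te_d)$ thus contains a closed ball with some center $c$ and radius $r>0$. Set $\theta_l=(e_l-c_l\theta_0)/r$. For $u$ in the unit ball, let $x(u)$ be the lexicographically smallest point of $U$ with $\psi^T\theta_l=u_l$ for all $l$. This selection from the fibers of a continuous map on a compact set is Borel.

### A.7 PROOF OF LEMMA 5.2

Let $O$ be a uniformly random orthogonal matrix, and let $R_O$ be the slice integral of $\psi(O\,\cdot)$. Fubini's theorem gives $\hat R_O(\xi)=\hat\psi(O(\xi,0))$. The vector $O(\xi,0)$ is uniform on the sphere of radius $|\xi|$. In polar coordinates,

$$\mathbb E\int_{\mathbb R^k}|\xi|^{d-k}\|\hat R_O(\xi)\|^2d\xi=\frac{|\mathbb S^{k-1}|}{|\mathbb S^{d-1}|}\int_{\mathbb R^d}\|\hat\psi(\zeta)\|^2d\zeta.$$

By Plancherel's theorem, the right side is at most $c_d\int\|\psi\|^2$. Some $O$ attains at most the mean.
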